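# Exact minimax error at the breakdown boundary for arbitrary models of untrusted batches

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inspects $n$ batches of $d$ independent items and replaces at most $\ell<n/2$ batches. We characterize the minimax error as $\ell/n$ approaches one half, for an arbitrary statistical model and an arbitrary target in a normed space. Put $m=n-2\ell$. When $d$ and $n/m$ grow, the corrupted problem is equivalent to the clean problem with $md$ items and failure probability about $1/\binom nm$. For tests, confidence sets and real parameters, the equivalence loses only a factor $1+o(1)$ in the number of items, uniformly over all models. For vector targets the minimax error is half the clean confidence width, up to an explicit remainder. The dimension of the model is unrestricted. The lower bound combines an expectation-threshold argument with a Rényi form of Han's inequality.

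We also characterize the error profiles that one estimator can attain without knowing $\ell$. For $d=1$ the sharp equivalence can fail, but it holds within a factor four in the sample size. As applications we obtain exact constants for a Gaussian mean in every norm, for Gaussian mean testing, and for linear regression from batches, including regimes in which dimension and corruption both contribute to first order.

## 1 Introduction

Suppose that an adversary sees a sample of size $n$ and replaces $\ell$ observations, with $\ell$ slightly below $n/2$. Call $m=n-2\ell$ the *surplus*, and put $S=\log(n/m)$. For a Gaussian mean in dimension $D$, Peng and Neykov [2] showed that the minimax squared error then has order $D/m+S$. Hammami [3] extended this rate to a general covariance.

Schubr [1] asked for exact limits. He found them for Gaussian variances, for compact exponential families, and for categorical laws in the untrusted-batch setting of Qiao and Valiant [4] and Jain and Orlitsky [5]. Each exact capped limit in [1] is matched by a two-point lower bound, so those results concern regimes where the number of parameters has no first-order effect. In larger models the adversary does better by choosing the false parameter after seeing the sample.

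**Open questions addressed.** What determines the exact minimax error near breakdown when two points no longer suffice? Is there an answer that holds for every model? Which error guarantees remain available when the cap is unknown?

Two explanations of the same corrupted sample share at least $m$ batches. A clean confidence procedure that succeeds on all $\binom nm$ subsets of that size therefore forces the explanations to be close. We prove that this union bound is asymptotically optimal for every batch model. The difficulty is that an event of probability well above $1/\binom nm$ need not occur on any $m$-subset. For example, it may require a single batch that is far too rare to appear. We show that such events can be removed by discarding a small fraction of the items.

**Main results.**

1. *Clean equivalent* (Theorem 2.1). The robust confidence width lies between the clean widths for $(1+\eta)md$ and $md$ items, at the same confidence exponent $H_m\sim mS$. The threshold on $d$ and $S$ does not depend on the model.

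2. *Unknown cap* (Theorem 2.2). Up to the same slack, an error profile is attainable exactly when its values at any two caps $\ell,\ell'$ sum to at least the clean width for $n-\ell-\ell'$ batches.

3. *Selection theorem* (Theorem 3.1). A test that withstands an arbitrary selection of $m$ among $n$ clean batches yields a clean test on $(1+\eta)md$ items with failure probability below $1/\binom nm$.

4. *Small batches* (Theorem 4.2). For every $d\ge1$ the equivalence holds with $4md$ items. A version that tests all subsamples is sharp.

5. *Exact constants* (Theorems 5.1–5.3). For example, the minimax squared error for an isotropic Gaussian mean is asymptotic to $xD/m$, where $x\ge1$ solves $x-1-\log x=2mS/D$.

**Relation to earlier work.** The upper bound uses familiar ideas. Requiring all subsets to behave well is the resilience principle of Steinhardt, Charikar and Valiant [6]. Arguing through the overlap of two explanations appears in Chen, Sridharan and Steurer [7], and the reduction to two candidates is taken from [1]. Peng and Neykov [2, Lemma 2.1] prove that the corrupted problem is at least as hard as the clean problem with $m$ observations in expected loss. We use their splicing of two samples. The main new step raises the clean confidence exponent in this comparison to its exact value $mS$.

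Clean minimax theory at small failure probabilities is developed by Ma, Verchand and Samworth [8]. At a fixed corruption fraction, the blowing-up lemma [9] already converts robustness into exponentially small failure probability. Its exponent is of order $n$ for $n$ observations, whereas here each of the $m$ observations must contribute $S\to\infty$.

**Notation.** We fix $\beta\in(0,1/2)$ and $p\ge1$, and write $\delta=m/n=e^{-S}$. Items lie in a Polish space $\mathcal X$ and batches in $\mathcal Y=\mathcal X^d$. Products of a law $P$ are written $P^N$. A set or function of tuples is *symmetric* if it is invariant under permutations of the entries. The standard normal distribution function is $\Phi$.

## 2 The clean equivalent of a capped adversary

This part defines the clean benchmark, states the two general theorems, and constructs the estimator.

### 2.1 Statements

A model consists of Borel laws $(P_\theta)_{\theta\in\Theta}$ on $\mathcal X$ and a target $v$ from $\Theta$ to a separable normed space. Put $\Delta(\theta,\vartheta)=\|v(\theta)-v(\vartheta)\|$. Composite testing is the case $v\in\{0,1\}$. For measurability we assume a countable $\Theta_0\subset\Theta$ that approximates each $\theta$ simultaneously in total variation and in target.

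The clean sample consists of $n$ independent batches with law $P_\theta^d$. The adversary knows $\theta$ and the sample. Both the adversary and the estimator may randomize. An estimator *has radius $r$ at cap $\ell$* if
$$\mathbb P\{\|\widehat v-v(\theta)\|>r\}\le\beta$$
for every $\theta$ and every adversary replacing at most $\ell$ batches. Let $r(\ell)$ be the infimum of such radii, and let $R_p(\ell)$ be the minimax value of $\mathbb E\|\widehat v-v(\theta)\|^p$.

A *confidence procedure of width $w$* is a family of Borel acceptance regions $A_\theta$ such that $A_\theta\cap A_\vartheta=\emptyset$ whenever $\Delta(\theta,\vartheta)>w$. Thus the accepted targets always have diameter at most $w$. Let $W(N,H)$ be the infimal width on $N$ clean items subject to $P_\theta^N(A_\theta)\ge1-e^{-H}$ for all $\theta$. Define
$$H_k=\log\binom nk+k\log\frac2\beta,\qquad w_\eta(k)=W\big(\lceil(1+\eta)kd\rceil,H_k\big),\qquad w_*=w_0(\lceil n/6\rceil).$$
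Note that $H_k=k(\log(n/k)+O(1))$.

**Theorem 2.1.** *For every $\eta\in(0,1/4]$ there is $C=C(\eta,\beta)$ such that, in every model with $\min\{d,S\}\ge C$,*
$$\tfrac12w_\eta(m)\ \le\ r(\ell)\ \le\ \tfrac12w_0(m)+w_*,\qquad R_p(\ell)\ge(1-\eta)\big(\tfrac12w_\eta(m)\big)^p.$$
*For real targets the term $w_*$ can be omitted. The infimal width of a confidence procedure with coverage $1-\beta$ against every adversary lies between $w_\eta(m)$ and $w_0(m)$. The upper bounds hold for all $n,\ell,d$.*

The remainder $w_*$ is a clean width with about $nd/6$ items and confidence exponent $O(1)$ per batch. The main term has only $md$ items and exponent $S$ per batch. The remainder is of lower order in the estimation problems of Section 5.

**Theorem 2.2.** *Let $\mathcal L$ be a set of caps below $n/2$ and let $\rho:\mathcal L\to[0,\infty)$ be nondecreasing.*

*(i) If $\rho(\ell)+\rho(\ell')\ge w_0(n-\ell-\ell')$ for all $\ell,\ell'\in\mathcal L$, then for every $\epsilon>0$ one estimator has radius $\rho(\ell)+w_*+\epsilon$ at every cap $\ell\in\mathcal L$.*

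*(ii) If one estimator has radius $\rho(\ell)$ at every cap $\ell\in\mathcal L$, and $\min\{d,S\}\ge C(\eta,\beta)$ at each of these caps, then $\rho(\ell)+\rho(\ell')\ge w_\eta(n-\ell-\ell')$ for all $\ell,\ell'\in\mathcal L$.*

Jain, Orlitsky and Ravindrakumar [10] remove knowledge of the corruption level at the price of a constant factor. Theorem 2.2 identifies when there is no price. Since $n-\ell-\ell'$ is the average of the two surpluses, the criterion is midpoint convexity of the clean width as a function of the surplus, up to the stated slack.

### 2.2 Upper bounds from two witnesses

For each $k\le n$ choose regions $A_{\theta,k}\subset\mathcal Y^k$ of width at most $w_0(k)+\epsilon$ and failure probability at most $e^{-H_k}$. Given data $y$, call $U\subset[n]$ a *witness* for $\theta$ if $y_T\in A_{\theta,|T|}$ for every nonempty $T\subset U$. We have
$$\sum_{k=1}^n\binom nke^{-H_k}=\sum_{k=1}^n(\beta/2)^k\le\beta.$$
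So with probability at least $1-\beta$ the untouched batches form a witness for the true parameter, whatever the attack. Also,
$$\text{if witnesses for $\theta$ and $\vartheta$ share at least $k$ indices, then }\Delta(\theta,\vartheta)\le w_0(k)+\epsilon.\tag{1}$$

Accepting the parameters with a witness of size at least $n-\ell$ gives a robust confidence procedure of width $w_0(m)+\epsilon$. For point estimation we search only over $\Theta_0$, with ties broken in a fixed order. A radius valid on $\Theta_0$ extends to $\Theta$ after an arbitrarily small increase, because an adversary cannot increase total variation distance. For a real target, return the midpoint of the range of accepted values.

For Theorem 2.2(i), choose $(\ell_1,\theta_1,U_1)$ with $\ell_1\in\mathcal L$ minimal such that $U_1$ is a witness for $\theta_1$ of size at least $n-\ell_1$. If there is none, return any value. Choose $(\ell_2,\theta_2,U_2)$ in the same way under the additional condition $|U_2\cap U_1|<n/6$. If there is none, return $v(\theta_1)$. Otherwise (1) gives
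$$\Delta(\theta_1,\theta_2)\le\rho(\ell_1)+\rho(\ell_2)+\epsilon,$$
and we return a point on the segment between the targets that is within $\rho(\ell_i)+\epsilon$ of $v(\theta_i)$ for both $i$.

Suppose the true $\theta$ has a witness $U$ of size at least $n-\ell$, with $\ell\in\mathcal L$. Then $\ell_1\le\ell$. If $|U\cap U_1|<n/6$, the second triple exists and $\ell_2\le\ell$. In that case inclusion–exclusion gives
$$|U\cap U_2|>3n/2-n-n/6-n/6=n/6.$$
In either case some $i$ has $\ell_i\le\ell$ and $\Delta(\theta,\theta_i)\le w_*+\epsilon$. The error is at most $\rho(\ell)+w_*+2\epsilon$. Taking $\mathcal L=\{\ell\}$ and $\rho(\ell)=w_0(m)/2$ gives the remaining upper bound in Theorem 2.1. □

## 3 Selecting $m$ batches out of $n$

This part contains the main argument. It involves one clean law and an adversary who may only choose which batches to reveal.

### 3.1 Statement

For a symmetric Borel set $\mathcal G\subset\mathcal Y^m$, call a tuple of at least $m$ batches *$\mathcal G$-regular* if all its $m$-subtuples lie in $\mathcal G$.

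**Theorem 3.1.** *For $\eta\in(0,1/4]$ and $\gamma\in(0,1]$ there is $C(\eta,\gamma)$ with the following property. Suppose $\min\{d,S\}\ge C(\eta,\gamma)$, where $S=\log(n/m)$, and put $N=\lceil(1+\eta)md\rceil$. To each symmetric Borel $\mathcal G\subset\mathcal Y^m$ one can assign a Borel set $\widehat{\mathcal G}\subset\mathcal X^N$ so that:*

*(i) disjoint sets have disjoint images;*

*(ii) if $n$ independent batches with law $P^d$ are $\mathcal G$-regular with probability at least $\gamma$, then*
$$P^N(\widehat{\mathcal G})\ge1-e^{-(1+\eta/8)mS}.$$

The first step, Lemma 3.2, is one round of the minimal-fragment argument of Park and Pham [11], which builds on [12, 13]. It covers the irregular tuples by rare subtuples of various lengths. The remaining steps use exchangeability of the items to replace this cover by a single test without losing a constant in the exponent.

### 3.2 A cover by rare subtuples

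Fix an integer $s\ge0$ and put $M=m+2s$. Let $\mathcal B(\mathcal G)\subset\mathcal Y^M$ consist of the tuples with no $\mathcal G$-regular subtuple of length $m+s$. Two subtuples of that length share at least $m$ entries, so
$$\mathcal G\cap\mathcal G'=\emptyset\quad\Longrightarrow\quad\mathcal B(\mathcal G)\cup\mathcal B(\mathcal G')=\mathcal Y^M.\tag{2}$$

**Lemma 3.2.** *Suppose $n$ independent draws from a law $Q$ on $\mathcal Y$ are $\mathcal G$-regular with probability at least $\gamma$. There are symmetric Borel sets $\mathcal U_k\subset\mathcal Y^k$, $s<k\le M$, such that each member of $\mathcal B=\mathcal B(\mathcal G)$ has a subtuple in some $\mathcal U_k$, and*
$$Q^k(\mathcal U_k)\le\frac{2^k}{\gamma}\binom Mk\Big/\binom{n+k}k\le\Big(\frac{2M}{\gamma n}\Big)^k.$$

*Proof.* For $x\in\mathcal Y^n$, let $\mathcal U_k(x)$ be the set of $z\in\mathcal Y^k$ such that the concatenation $(x,z)$ has a subtuple in $\mathcal B$, and every such subtuple uses all $k$ positions of $z$.

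Among $n+k$ independent draws, let $I$ be the intersection of the index sets of all subtuples in $\mathcal B$, with $I=\emptyset$ if there are none. Then $|I|\le M$. By exchangeability, $I$ contains the last $k$ positions with probability at most $p_k=\binom Mk/\binom{n+k}k$. Hence, for $X\sim Q^n$,
$$\mathbb E\sum_{k=1}^M\frac{Q^k(\mathcal U_k(X))}{2^kp_k}<1.$$
The sum is therefore at most $1/\gamma$ at some regular $x$. Put $\mathcal U_k=\mathcal U_k(x)$.

Given $b\in\mathcal B$, take a shortest subtuple $z$ of $b$ for which $(x,z)$ has a subtuple in $\mathcal B$. Its length $k$ exceeds $s$, since otherwise a member of $\mathcal B$ would contain $m+s$ entries of the regular tuple $x$. Minimality gives $z\in\mathcal U_k$. □

### 3.3 Marginals of a smooth exchangeable law

Call a positive function *$B$-smooth* if changing one coordinate changes its logarithm by at most $B$. Han's inequality [14] implies that $j$ of $N$ exchangeable coordinates carry at most a fraction $j/N$ of the relative entropy with respect to $P^N$. We need a version with exponential moments.

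**Lemma 3.3.** *Let $f\le e^h$ be a symmetric $B$-smooth probability density with respect to $P^N$, and let $f_j$ be the density of its first $j$ coordinates. For $\lambda>0$ and $c=(1+\lambda)e^{\lambda B}$,*
$$\int f_j^{1+\lambda}\,dP^j\le\exp(\lambda chj/N).$$

*Proof.* Let $X\sim f$ and $U_j=h-\log f_j(X_1,\dots,X_j)\ge0$. Condition on the first $j<N$ coordinates. The other $N-j$ have joint density at most $e^{U_j}$, and each has the same marginal density $q=f_{j+1}/f_j$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies, so
$$\int q\log q\,dP\le\frac{U_j}{N-j}.$$

Smoothness passes to marginals and gives $q\le e^B$. For $0<t\le e^B$,
$$t^{1+\lambda}-1-(1+\lambda)(t-1)\le\lambda c\,(t\log t-t+1).$$
Indeed, both sides vanish with their first derivatives at $t=1$, and their second derivatives are ordered on this interval. Thus $\int q^{1+\lambda}dP\le\exp(\lambda cU_j/(N-j))$, which gives
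$$\mathbb E\big[e^{-\lambda U_{j+1}}\mid X_1,\dots,X_j\big]\le\big(e^{-\lambda U_j}\big)^{1-c/(N-j)}.$$

The lemma asserts that $\mathbb Ee^{-\lambda U_j}\le e^{-\lambda h(1-cj/N)}$. This is immediate if $j=0$ or $cj\ge N$. If $c(j+1)<N$, the exponent $1-c/(N-j)$ lies in $(0,1)$. Jensen's inequality then carries the assertion from $j$ to $j+1$, because $c\ge1$ gives
$$\Big(1-\frac{cj}N\Big)\Big(1-\frac c{N-j}\Big)\ge1-\frac{c(j+1)}N.\qquad\square$$

### 3.4 Construction of the clean test

Set
$$a=\eta/8,\qquad s=\lfloor am\rfloor,\qquad\zeta=\frac{a^3}{4\log(4/a)},\qquad L=\lceil16/\zeta\rceil,$$
and take $C(\eta,\gamma)=\max\{2^L/\zeta,\ a^{-1}\log(4/\gamma)\}$. For $1\le j\le L$ put
$$t_j=2^jm,\qquad B_j=\zeta2^{-j}S.$$
Then $B_j\ge1$, $t_j\le aN$, $B_jt_j=\zeta mS$ and $aS\ge L$.

Let $\Pi$ be a uniformly random ordered selection of $Md$ distinct indices from $[N]$. For $x\in\mathcal X^N$, let $\Pi x\in\mathcal Y^M$ be the selected items, grouped consecutively into batches. Since $N-Md\ge4aN$, every set $I$ with $|I|\le2aN$ satisfies
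$$\mathbb P\{\Pi\text{ avoids }I\}=\prod_{i=0}^{|I|-1}\frac{N-Md-i}{N-i}\ge a^{|I|}.\tag{3}$$

Say that $x$ *passes at scale $j$* if there is $I\subset[N]$ with $|I|\le t_j$ such that
$$\mathbb P\{\Pi\text{ avoids }I,\ \Pi x\in\mathcal B(\mathcal G)\}<\tfrac12a^{2t_j}.$$
This condition is symmetric and Borel in $x$. Let $\widehat{\mathcal G}$ be the set of points that pass at more than $L/2$ scales.

*Proof of Theorem 3.1(i).* Suppose $\mathcal G,\mathcal G'$ are disjoint and $x$ lies in both images. It passes for both at a common scale $j$, with sets $I,I'$. By (2), the probability that $\Pi$ avoids $I\cup I'$ is less than $a^{2t_j}$. This contradicts (3). □

### 3.5 The failure probability

Put $u(y)=\mathbb P\{\Pi y\in\mathcal B(\mathcal G)\}$. We first show that, under the hypothesis of (ii), every symmetric $B_j$-smooth density $f\le e^{(1+2a)mS}$ with respect to $P^N$ satisfies
$$\int uf\,dP^N\le\tfrac1{16}a^{2t_j}.\tag{4}$$

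Take the cover from Lemma 3.2 with $Q=P^d$. Since $M\le2m$,
$$Q^k(\mathcal U_k)\le(4\delta/\gamma)^k\le e^{-(1-a)kS}.$$
Apply Lemma 3.3 with $\lambda=a/B_j\le a$, so that $c\le e^{2a}$. For $a\le1/32$ we have $e^{4a}/(1+8a)\le1-2a$, and hence
$$\int f_{kd}^{1+\lambda}\,dP^{kd}\le e^{\lambda(1-2a)kS}.$$
Every length $k$ in the cover exceeds $am$. Hölder's inequality therefore gives
$$\int_{\mathcal U_k}f_{kd}\,dP^{kd}\le\Big(Q^k(\mathcal U_k)^\lambda\int f_{kd}^{1+\lambda}\,dP^{kd}\Big)^{1/(1+\lambda)}\le\exp\Big(-\frac{a^3mS}{2B_j}\Big)=\Big(\frac{a^2}{16}\Big)^{t_j}.$$
If $Y\sim f$, each $k$-subtuple of $\Pi Y$ has density $f_{kd}$. There are at most $2^M\le4^{t_j}$ subtuples, and $t_j\ge2$. Summing proves (4).

The last step applies (4) to exponential tilts of a Hamming distance. Such tilts are also the basis of the exponential mechanism [15] and of its use with robust estimators [16].

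*Proof of Theorem 3.1(ii).* Suppose the complement of $\widehat{\mathcal G}$ has probability greater than $e^{-(1+a)mS}$. Then there is a set $\mathcal J$ of at least $L/2$ scales such that the points failing at every scale in $\mathcal J$ have probability greater than
$$2^{-L}e^{-(1+a)mS}\ge e^{-(1+2a)mS}.$$
By inner regularity, choose a compact symmetric set $K$ of these points with $P^N(K)\ge e^{-(1+2a)mS}$. Let $\operatorname{dist}(y,K)$ be the Hamming distance, counted in items. It is Borel because $K$ is compact. Define
$$Z(B)=\int e^{-B\operatorname{dist}(y,K)}\,dP^N(y),\qquad f^{(B)}(y)=\frac{e^{-B\operatorname{dist}(y,K)}}{Z(B)}.$$
Since $Z(B)\ge P^N(K)$, the density $f^{(B)}$ is at most $e^{(1+2a)mS}$. It is symmetric and $B$-smooth.

Fix $j\in\mathcal J$ and $0\le B\le B_j$. By (4) and Markov's inequality, $u(Y)<\frac12a^{2t_j}$ with probability at least $1/2$ when $Y\sim f^{(B)}$. Any $x$ within distance $t_j$ of such a $Y$ passes at scale $j$: take $I$ to be the coordinates where they differ. No point of $K$ passes at that scale. Consequently
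$$-\frac{\partial}{\partial B}\log Z(B)=\mathbb E\operatorname{dist}(Y,K)\ge t_j/2.$$
The left side is nonnegative for all $B$, and $Z(0)=1$. Integrating over the disjoint intervals $(B_j/2,B_j]$, $j\in\mathcal J$, yields
$$-\log Z(B_1)\ge\sum_{j\in\mathcal J}\frac{B_jt_j}4\ge\frac{L\zeta mS}8\ge2mS.$$
This contradicts $Z(B_1)\ge e^{-(1+2a)mS}$. □

## 4 Lower bounds under a cap

This part converts any robust procedure into tests that withstand selection. It then examines what remains true for small batches.

### 4.1 From replacement to selection

The *$\ell$-interior* of a Borel set $\Gamma\subset\mathcal Y^n$ consists of the samples that remain in $\Gamma$ after any replacement of at most $\ell$ batches. Its complement is analytic, so it is universally measurable.

**Lemma 4.1.** *Let $k=n-\ell-\ell'\ge1$. Let $\Gamma_\theta,\Gamma'_\theta\subset\mathcal Y^n$ be symmetric Borel sets with $\Gamma_\theta\cap\Gamma'_\vartheta=\emptyset$ whenever $\Delta(\theta,\vartheta)>w$. Suppose that under each $\theta$ the $\ell$-interior of $\Gamma_\theta$ and the $\ell'$-interior of $\Gamma'_\theta$ each have probability greater than $\gamma$. Then there are symmetric compact sets $\mathcal G_\theta,\mathcal G'_\theta\subset\mathcal Y^k$ with the same disjointness property, such that under $\theta$ the clean sample is regular for each with probability at least $\gamma$.*

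*Proof.* Choose compact symmetric subsets of the two interiors with probability at least $\gamma$. Let $\mathcal G_\theta,\mathcal G'_\theta$ be their projections onto the first $k$ batches. Symmetry gives regularity.

If $z\in\mathcal G_\theta\cap\mathcal G'_\vartheta$, take samples $x,x'$ in the corresponding interiors that begin with $z$. Form $y$ from $z$, the next $\ell'$ batches of $x$, and the last $\ell$ batches of $x'$. It differs from $x$ in at most $\ell$ batches and from $x'$ in at most $\ell'$. Thus $y\in\Gamma_\theta\cap\Gamma'_\vartheta$, and $\Delta(\theta,\vartheta)\le w$. □

Apply Theorem 3.1 with $k$ in place of $m$, and put $A_\theta=\widehat{\mathcal G}_\theta\cap\widehat{\mathcal G}'_\theta$. These regions have width $w$. Their failure probability is at most
$$2\exp\{-(1+\eta/8)k\log(n/k)\},$$
which is at most $e^{-H_k}$ once $\log(n/k)$ is large in terms of $\eta$ and $\beta$. So the hypotheses of Lemma 4.1 imply
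$$w\ge w_\eta(k)\qquad\text{if }\min\{d,\log(n/k)\}\ge C(\eta,\beta,\gamma).\tag{5}$$

### 4.2 Completion of Theorems 2.1 and 2.2

Let $\Lambda_\theta(y)\ge0$ be a loss, averaged over the estimator's randomness, whose expectation is at most $\alpha$ against every adversary with cap $\ell$. Let $F_\theta$ be its average over permutations of the batches. The same bound holds for $F_\theta$, because conjugating an attack by a random permutation gives another admissible attack. It follows that, for $t>0$,
$$\text{the $\ell$-interior of }\{F_\theta<t\}\text{ has probability at least }1-\alpha/t.\tag{6}$$
To see this, let the adversary move the sample into $\{F_\theta\ge t\}$ whenever possible. The Jankov–von Neumann theorem [17, Theorem 18.1] provides a universally measurable choice, which is Borel after modification on a null set.

For Theorem 2.2(ii), take as losses the indicators that the error exceeds $\rho(\ell)$ and $\rho(\ell')$. Put $\Gamma_\theta=\{F_\theta<1/2\}$ and $\Gamma'_\theta=\{F'_\theta<1/2\}$. By (6), the two interiors have probability at least $1-2\beta$. At a point of $\Gamma_\theta\cap\Gamma'_\vartheta$, some output is within $\rho(\ell)$ of $v(\theta)$ and within $\rho(\ell')$ of $v(\vartheta)$. Thus (5) applies with $w=\rho(\ell)+\rho(\ell')$ and $\gamma=1/2-\beta$.

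Taking $\ell=\ell'$ gives the lower bound on $r(\ell)$. For confidence procedures, use the indicator of noncoverage in the same argument.

For power loss, suppose an estimator has worst-case risk at most $R>0$. Put $\Gamma_\theta=\Gamma'_\theta=\{F_\theta<R/(1-\eta)\}$. Its interior has probability at least $\eta$. By Minkowski's inequality, (5) applies with $w=2(R/(1-\eta))^{1/p}$ and $\gamma=\eta/2$. □

### 4.3 Small batches

Some condition on $d$ is necessary in Theorem 2.1. Take $d=1$ and the Bernoulli pair of [1, Section 3], with means $q$ and $1-q$ and targets $0$ and $1$. Let $q=\delta^{3/2}$, let $8$ divide $m$, and let $S\to\infty$. A majority vote errs only if at least $m/2$ clean items are wrong, which has probability at most $2\sqrt\delta$. Hence $r(\ell)=0$ eventually. But a fixed balanced string of length $5m/4$ has probability
$$(q(1-q))^{5m/8}=e^{-(15/16+o(1))mS}>e^{-H_m}$$
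under both laws. Both must accept it, so $w_{1/4}(m)=1$.

A sharp benchmark for all $d$ tests subsamples of every size. Consider regions $A_{\theta,k}\subset\mathcal Y^k$, $1\le k\le M$, with clean failure probability at most $t^k/\binom nk$. Accept $\theta$ on $M$ batches if all their nonempty subtuples lie in these regions. Let $V(M,t)$ be the infimal width of such procedures.

**Theorem 4.2.** *Let $d\ge1$ be arbitrary.*

*(i) If $S\ge C(\beta)$, then $r(\ell)\ge\frac12W(4md,H_m)$.*

*(ii) For $\eta\in(0,1]$ there is $C=C(\eta,\beta)$ such that, whenever $m\le n/2$,*
$$\tfrac12V(\lfloor(1+\eta)m\rfloor,C)\le r(\ell)\le\tfrac12V(m,\beta/4)+V(\lceil n/6\rceil,\beta/4).$$

In (ii), the confidence exponents per batch on the two sides differ only by an additive constant.

*Proof.* An estimator of radius $r$ gives, by Section 4.2 and Lemma 4.1, sets $\mathcal G_\theta\subset\mathcal Y^m$ that are disjoint for target gaps above $2r$. Here $\gamma=1/2-\beta$. Apply Lemma 3.2 to each. By (2), if an $M$-tuple has no subtuple in the cover of $\theta$ or in that of $\vartheta$, then $\Delta(\theta,\vartheta)\le2r$.

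For (i), take $s=\lfloor m/4\rfloor$. On $4m$ batches, accept $\theta$ if deleting at most $5m/4$ of them leaves no subtuple in its cover. Two accepted parameters retain at least $3m/2\ge M$ common batches, so the width is $2r$. If $\theta$ is rejected, a maximal disjoint collection of subtuples in its cover has total length above $5m/4$ and at most 15 members. By independence and a union bound over the index sets, this has probability at most $16^{4m}(3\delta/\gamma)^{5m/4}$, which is at most $e^{-H_m}$ for large $S$.

For the lower bound in (ii), take $s=\lfloor\eta m/2\rfloor$. Let $A_{\theta,k}$ be the complement of $\mathcal U_k$ for $s<k\le M$, and the whole space otherwise. On this range $\binom Mk\le2^{2m}\le2^{4k/\eta}$, so $C=2^{1+4/\eta}/\gamma$ suffices. For the upper bound, intersect nearly optimal families for the two terms and use the witnesses of Section 2.2. The total failure probability is at most $\sum_k2(\beta/4)^k\le\beta$. □

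## 5 Exact constants in high dimension

This part evaluates the clean width in three models. No attack has to be constructed for any of them.

### 5.1 Statements

**Gaussian mean.** The $n$ clean observations are $N(\theta,\Sigma)$, with $\theta\in\mathbb R^D$ and known $\Sigma\succ0$. Error is measured in any norm. For $G\sim N(0,\Sigma)$ define $\psi$ and $g$ by
$$\mathbb P\{\|G\|\le\psi(z)\}=\Phi(z),\qquad g(k)=k^{-1/2}\,\psi\big(\sqrt{2k\log(n/k)}\big).$$
For $h>0$ let $x(h)>1$ solve $x-1-\log x=2h$.

**Theorem 5.1.** *As $S\to\infty$, uniformly in $m$, $D$, $\Sigma$ and the norm,*
$$r(\ell)\sim g(m),\qquad R_p(\ell)\sim g(m)^p.$$
*For $\Sigma=I$ and the Euclidean norm, $g(m)^2\sim(D/m)\,x(mS/D)$. For every $\eta>0$, one estimator that does not use $\ell$ has radius $(1+\eta)g(m)$ at all caps with $S\ge C(\eta,\beta)$.*

**Gaussian mean testing.** Take $\Sigma=I$. Let $\tau_*$ be the infimum of the $\tau$ for which $\theta=0$ can be tested against $\|\theta\|_2\ge\tau$ under the cap, with both errors at most $\beta$.

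**Theorem 5.2.** *If $S\to\infty$ and $mS/D\to h\in(0,\infty)$, then*
$$\frac{m\tau_*^2}D\to b(h):=\min_{0<u<1}\Big\{\frac{x(h)}u+\frac{2h+\log u}{1-u}\Big\}.$$

**Regression from batches.** An item is $(X,\langle X,\theta\rangle+\xi)$, where $X\sim N(0,I_D)$ and $\xi\sim N(0,1)$ are independent. The target is $\theta\in\mathbb R^D$ in the Euclidean norm.

**Theorem 5.3.** *If $d\to\infty$, $S/d\to c\in(0,\infty)$ and $D/(md)\to\kappa\in[0,1)$, then $r(\ell)^2\to u/(1-u)$, where $u\in(\kappa,1)$ solves*
$$\kappa\log\frac\kappa u+(1-\kappa)\log\frac{1-\kappa}{1-u}=2c.\tag{7}$$

For Euclidean loss, [2, 3] give the order in Theorem 5.1. Canonne, Hopkins, Li, Liu and Narayanan [18] determine the sample complexity of robust Gaussian mean testing at small corruption fractions, up to logarithms. Das, Jain, Kong and Sen [19] give rates and efficient algorithms for list-decodable regression from batches. These works do not identify leading constants at breakdown.

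### 5.2 Clean widths by reflection

In the mean and regression models, let $\widehat\theta$ be the sample mean or the least-squares estimator on $N$ items, with $N\ge D$ in regression. The law of $\widehat\theta-\theta$ does not depend on $\theta$. Let $q(H)$ be the $(1-e^{-H})$-quantile of its norm. Minimaxity of these estimators for error quantiles is classical for means and is shown in [20] for regression. We need the version for widths.

**Lemma 5.4.** *For $H>\log2$, we have $2q(H-\log2)\le W(N,H)\le2q(H)$.*

*Proof.* Balls around $\widehat\theta$ give the upper bound. Conversely, take a procedure of width $w$, and assign to each $\theta$ the region of a nearest point in a fine grid. The new procedure is jointly Borel, has width $w+\epsilon$, and fails with probability at most $e^{-H}+\epsilon$.

The likelihood is symmetric about $\widehat\theta$, so the map $(\theta,y)\mapsto(2\widehat\theta(y)-\theta,y)$ preserves the measure $d\theta\,P_\theta^N(dy)$. If $\|\widehat\theta-\theta\|>(w+\epsilon)/2$, then $\theta$ or its reflection is rejected. Integration over $\|\theta\|\le R$ gives
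$$R^D\,\mathbb P\{(w+\epsilon)/2<\|\widehat\theta-\theta\|\le K\}\le2(R+2K)^D(e^{-H}+\epsilon).$$
Let $R\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. □

A Gaussian observation is the mean of $d$ items with law $N(\theta,d\Sigma)$, and an attack on such batches induces a randomized attack on their means. So the lower bounds of Theorem 2.1 apply to single Gaussian observations, with $d$ as large as we wish. The mean of $N$ items has covariance $(d/N)\Sigma$. For the upper bounds we use $d=1$.

### 5.3 Proofs

*Proof of Theorem 5.1.* Let $\sigma$ be the largest standard deviation of a linear functional of $G$ with dual norm one. Gaussian isoperimetry [21] says that $\psi$ is $\sigma$-Lipschitz, and Ehrhard's inequality [22] says that it is convex. Also $\psi(z)\ge\max\{\psi(0),\sigma z\}$ for $z\ge0$. Hence $\psi(z)/z$ is nonincreasing, and multiplying $z$ by $1+o(1)$ multiplies $\psi(z)$ by $1+o(1)$, uniformly.

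We have $\Phi^{-1}(1-e^{-H})\sim\sqrt{2H}$. Lemma 5.4 therefore gives, as $n/k\to\infty$ and with $d\ge1/\eta$ in the lower bound,
$$w_0(k)=(2+o(1))g(k),\qquad w_\eta(k)\ge\frac{2-o(1)}{\sqrt{1+2\eta}}\,g(k).$$
Since $H_{\lceil n/6\rceil}=O(n)$,
$$w_*=O\big(\psi(0)/\sqrt n+\sigma\big)=O\big(g(m)/\sqrt S\big).$$
Theorem 2.1 now proves $r(\ell)\sim g(m)$ and the lower bound on $R_p$.

For the upper bound on $R_p$, let $\Xi$ be the maximum of $\|\overline X_T-\theta\|$ over $m$-subsets $T$ of the clean sample. A union bound and the Lipschitz property give $\mathbb E\,\Xi^{2p}\le C_pg(m)^{2p}$. Run Section 2.2 with balls around sample means as the confidence sets. A witness of size at least $n-\ell$ contains $m$ untouched observations. So if one exists, the output has error at most $(1+o(1))g(m)+\Xi$. If none exists, choose $n-\ell$ observations whose $m$-subset means have the smallest diameter, and return one of these means. Its error is at most $3\Xi$. By Cauchy–Schwarz, the exceptional event of probability $\beta$ contributes at most $C'_p\sqrt\beta\,g(m)^p$. Let $S\to\infty$ and then $\beta\to0$.

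The Euclidean formula follows from Cramér's theorem for $\chi_D^2$ along subsequences where $mS/D$ has a positive finite limit. If the limit is zero, both sides are asymptotic to $D/m$. If it is infinite, both are asymptotic to $2S$.

For adaptation, write $g(k)=s\psi(t/s)$ with $s=k^{-1/2}$ and $t=\sqrt{2\log(n/k)}$. The function $s\psi(t/s)$ is jointly convex and nondecreasing in each variable. Both $s$ and $t$ are decreasing and convex in $k$ for $k\le n/\sqrt e$. Thus $g$ is nonincreasing and convex there. Theorem 2.2(i) applies with $\rho(\ell)=(1+\eta/2)g(n-2\ell)$ on the caps with large $S$. □

*Proof of Theorem 5.2.* Use the target $v(\theta)=\mathbf 1\{\theta\ne0\}$. A robust test exists exactly when $r(\ell)<1/2$. The clean width is zero if a test has both errors at most $e^{-H}$, and is one otherwise.

The Neyman–Pearson lemma, with the uniform prior on the sphere of radius $\tau$, shows that the best clean test thresholds the squared norm of the standardized sample mean. Here $D\to\infty$ and $H_m/D\to h$, so its critical value is $D(x(h)+o(1))$. If the noncentrality divided by $D$ tends to $b$, Cramér's theorem gives the type II error exponent, normalized by $D$, as
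$$\sup_{t\ge0}\Big\{\tfrac12\log(1+2t)+\frac{bt}{1+2t}-t\,x(h)\Big\}=\tfrac12\max_{0<u\le1}\big\{-\log u+b(1-u)-x(h)(u^{-1}-1)\big\}.$$
This exceeds $h$ for $b>b(h)$ and is below $h$ for $b<b(h)$. The noncentrality is $m\tau^2$ in the upper bound of Theorem 2.1 and at most $(1+2\eta)m\tau^2$ in the lower bound. Let $\eta\to0$. □

*Proof of Theorem 5.3.* With $N$ clean items, $\|\widehat\theta-\theta\|_2^2$ has Hotelling's distribution $\chi_D^2/\chi^2_{N-D+1}$, with independent numerator and denominator. It therefore equals $U/(1-U)$ for $U\sim\mathrm{Beta}(D/2,(N-D+1)/2)$. If $D/N\to\kappa$ and $\kappa<u<1$, Stirling's formula shows that $-(2/N)\log\mathbb P\{U>u\}$ tends to the left side of (7).

By Lemma 5.4, $(w_\eta(m)/2)^2$ converges to the stated expression with $(\kappa,c)$ replaced by $(\kappa,c)/(1+\eta)$, for every $\eta\ge0$. For $w_*$, both $D/N$ and $H/N$ tend to zero, so $w_*\to0$. Apply Theorem 2.1 and let $\eta\to0$. □

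## 6 Verification and scope

Three limiting cases agree with independent calculations.

- Since $\psi(z)\asymp\psi(0)+\sigma z$ for $z\ge0$, Theorem 5.1 has squared Euclidean order $\operatorname{tr}(\Sigma)/m+\lambda_{\max}(\Sigma)S$, as in [2, 3].
- For $D=1$ and unit variance it gives $\sqrt{2S}$, the worst-case displacement of the median.
- At $\kappa=0$, Theorem 5.3 gives $r(\ell)^2\to e^{2c}-1$. The Chernoff information between two regression laws is $\frac12\log(1+\|\theta-\vartheta\|_2^2/4)$, so this has the form $(M(c)/2)^2$ of the overlap term in [1].

The results have the following limits.

- For fixed $\beta$, the threshold in Theorem 2.1 is $\exp(O(\eta^{-3}\log(1/\eta)))$. We have not tried to optimize it.
- The general estimator is an exhaustive search.
- The remainder $w_*$ cannot always be dropped. For three identical laws with targets at the vertices of a unit equilateral triangle, the width is one, while the radius is $1/\sqrt3$ when $\beta<1/3$.
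- The lower bounds use an adversary who sees the data. They make no claim about independent Huber contamination.
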